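# The Price of Unknown Task Similarity in Meta-Learning for Markov Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender who faces $T$ related Markov persuasion processes, for $m\ge2$ episodes each, can carry information from one task to the next. The algorithms of Turna, Yorulmaz and Başar for this problem must be told how similar the tasks are. We determine what that knowledge is worth. The cost is the larger of the expected task-averaged regret and persuasiveness violation, and our rates are tight up to factors polynomial in the size of the process and in $\log(mT)$.

Let $\iota$ be the root-mean-square deviation of the tasks. Given a bound on $\iota$ that holds for the realized tasks, the optimal cost is $\min\{m\iota,m^{1/2}\}+m^{1/2}T^{-1/2}$ under full feedback and $\min\{m\iota,m^{2/3}\}+m^{2/3}T^{-1/3}$ under partial feedback. Keeping this dependence on $\iota$ without such a bound costs an additional $m^{1/2}T^{-1/4}$ and $m^{3/5}T^{-1/5}$, respectively. We also show that adaptation breaks down below the second moment. A small known mean absolute deviation $\iota_1$ contributes $m\iota_1$ to the cost. An unknown one contributes $m^{3/4}\sqrt{\iota_1}$, unless the sender accepts linear regret on other instances. The lower bounds use i.i.d. tasks with two outcomes and four actions. The upper bounds hold for every task sequence fixed before play.

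## 1 Introduction

In Bayesian persuasion, an informed sender commits to a signaling policy in order to steer a receiver's action (Kamenica and Gentzkow, 2011). A *Markov persuasion process* (MPP) places this interaction in a Markovian environment with a stream of myopic receivers (Wu et al., 2022). When the receivers' utilities are unknown, the sender must control both regret and violation of persuasiveness. Over $m$ episodes, the larger of the two grows as $m^{1/2}$ under full feedback and as $m^{2/3}$ under partial feedback (Bacchiocchi et al., 2024).

Turna, Yorulmaz and Başar (2026) asked whether a sender facing many similar MPPs can do better. Suppose the task parameters have across-task variance $\iota^2$, and the size of the process and the noise level are constant. Their full-feedback bound for many tasks is then of order $\min\{m\iota,\sqrt m\}$, up to logarithms. Their partial-feedback bounds retain terms $m^\alpha$ and $m^{1-\alpha/2}$ that do not depend on $\iota$. Both algorithms are given the variance (their Assumption 4.1), and their confidence radii use a uniform bound $\Psi$ on the deviation of each task.

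One might expect that the variance can be estimated along the way. The obstacle is that a tiny change in the receiver's utility can make a valuable recommendation persuasive. A sender who underestimates the spread of the tasks can therefore lose a constant amount in every episode. This leads to our question.

> *How much can a sender gain from task similarity without being told how similar the tasks are?*

We answer it with matching upper and lower bounds on the larger of regret and violation, up to factors polynomial in the size of the process and in $\log(mT)$.

| Feedback | Cost with a known bound $\iota$ | Added cost of adapting to $\iota$ |
|---|---|---|
| Full | $\min\{m\iota,m^{1/2}\}+m^{1/2}T^{-1/2}$ | $m^{1/2}T^{-1/4}$ |
| Partial | $\min\{m\iota,m^{2/3}\}+m^{2/3}T^{-1/3}$ | $m^{3/5}T^{-1/5}$ |

The middle column (Theorems 3.1 and 4.1) assumes that the bound holds for the realized tasks. It shows that the full-feedback rate of Turna et al. is optimal in $m$ and $\iota$, and that their partial-feedback rate can be improved when $\iota\ll m^{-1/3}$.

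The last column is our main result (Corollary 3.1 and Theorem 4.2). Every algorithm whose guarantee scales as $m\iota$ for all $\iota$ pays this price, even when the tasks are identical. Conversely, this price suffices to remove the known variance, the bound $\Psi$, and the assumption that tasks are i.i.d.

Finally, the variance is a threshold. A sender who knows the similarity can measure it by any moment of order $p\ge1$. For $p<2$, an uninformed sender who avoids linear regret suffers a polynomial loss, which no polynomial number of tasks removes (Theorem 3.3). Our algorithm matches this loss for all $p$ at once.

### 1.1 Related Work

The regret–violation trade-off in sequential persuasion appears in Bernasconi et al. (2022). Bacchiocchi et al. (2024) established it for a single MPP, and we use a version of their optimistic linear program. Turna et al. (2026) introduced the meta-learning problem and gave upper bounds. They also study online Bayesian persuasion, which we do not treat.

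Limits of adaptation are known in supervised multitask and transfer learning (Hanneke and Kpotufe, 2022; Chakraborty and Maity, 2026). Sessa et al. (2023) adapt to unknown similarity in unconstrained multitask bandits. In constrained problems, Stradi et al. (2024, 2026) adapt to an unknown total corruption, against a fixed benchmark and under Slater's condition. Here the benchmark is the persuasive optimum of each task, and no feasibility margin is assumed.

Our lower bounds share their mechanism with limits on honest confidence sets (Li, 1989). The exponent $1/4$ is the classical signal-detection exponent (Ingster and Suslina, 2003). Theorem 3.3 uses moment matching (Cai and Low, 2011), and its square-root law at $p=1$ is that of tolerant testing (Canonne et al., 2022; Kania et al., 2025). Our contribution is to show that these testing problems govern meta-persuasion, including when samples are chosen adaptively and paid for in regret.

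Our audits divide effort across scales, following an idea of Levin (1987). Related ideas are used in the search for a biased coin (Jamieson et al., 2016) and in the randomly scheduled tests of Wei and Luo (2021).

## 2 Preliminaries

Tasks are indexed by $t\in[T]$ and episodes by $i\in[m]$. The sender knows $m$ and $T$, and we put $n=mT$. All norms are maximum norms.

### 2.1 Markov Persuasion Processes

We use the loop-free model of Turna et al. The states are divided into layers $X_0=\{x_0\},\dots,X_L$, with $X_L$ terminal. The outcome set $\Omega$ and action set $A$ are finite. These sets are known and common to all tasks.

A task $M=(\mu,P,u^s,u^r)$ specifies priors, transitions, and mean sender and receiver rewards. Realized rewards lie in $[0,1]$ and are i.i.d. across the episodes of a task. We identify $M$ with the vector $\theta\in[0,1]^d$ of its parameters. The symbols $\widetilde O$ and $\lesssim$ hide factors polynomial in $d$ and $\log(2n)$.

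In each episode the sender commits to a policy $\phi(a\mid x,\omega)$. At state $x$, the sender observes $\omega\sim\mu(\cdot\mid x)$ and recommends $a\sim\phi(\cdot\mid x,\omega)$. The receiver plays $a$, and the next state is drawn from $P(\cdot\mid x,\omega,a)$. The sender sees the trajectory. Under *full feedback*, the sender also sees both players' rewards for all actions at each visited pair $(x,\omega)$. Under *partial feedback*, only the rewards of the recommended actions are seen.

Let $q$ denote visitation probabilities under $M$ and $\phi$. The value and violation of $\phi$ are
$$u^M(\phi)=\sum_{x,\omega,a}q(x,\omega,a)\,u^s(x,\omega,a),$$
$$v^M(\phi)=\sum_{x,a}\max_{a'}\sum_\omega q(x,\omega,a)\big(u^r(x,\omega,a')-u^r(x,\omega,a)\big).$$
The benchmark is $\mathrm{OPT}(M)=\max\{u^M(\phi):v^M(\phi)=0\}$.

### 2.2 Meta-Learning Across Tasks

An *environment* is a deterministic or random sequence $M^1,\dots,M^T$ chosen before play. The expected task-averaged regret and violation are
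$$R=\frac1T\,\mathbb E\sum_{t,i}\big(\mathrm{OPT}(M^t)-u^{M^t}(\phi_i^t)\big),\qquad V=\frac1T\,\mathbb E\sum_{t,i}v^{M^t}(\phi^t_i).$$
As in Turna et al., an episode can have negative regret. The *cost* is $\mathcal C=\max\{R,V\}$.

We measure similarity by
$$\iota_p=\min_{\bar M}\Big(\frac1T\sum_t\mathbb E\|M^t-\bar M\|^p\Big)^{1/p},$$
where $\bar M$ ranges over tasks. For $p=\infty$ we use the essential supremum. If tasks are i.i.d. with variance at most $\iota^2$ in each coordinate, then $\iota_2\le\sqrt d\,\iota$.

To treat both feedback models together, we define:

| Feedback | $\beta$ | $\varepsilon_{\rm est}$ | $\varepsilon_{\rm test}$ |
|---|---|---|---|
| Full | $1/2$ | $(mT)^{-1/2}$ | $(m^2T)^{-1/4}$ |
| Partial | $2/3$ | $(mT)^{-1/3}$ | $(m^2T)^{-1/5}$ |

## 3 The Lower Bounds for Meta-Persuasion

All our lower bounds use one family of games. Let $L=1$, let the prior be uniform on $\Omega=\{1,2\}$, and let $A=\{b_1,b_2,f,o\}$. For $0<\gamma\le1/8$, $0<g\le1/2$ and $|w|\le1/4$, the task $G_w$ has the following mean rewards.

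| Action | Receiver | Sender |
|---|---|---|
| $b_j$ | $\frac34\mathbf 1\{\omega=j\}$ | $\frac12$ |
| $f$ | $\frac12-\gamma$ | $\frac12+g$ |
| $o$ | $\frac12-w$ | $0$ |

The receiver's reward for $o$ is Bernoulli, and all other rewards are deterministic. Only $w$ varies across tasks.

The sender's favorite action $f$ can be recommended persuasively exactly when $w\ge\gamma$. Under partial feedback, information about $w$ comes only from the outside option $o$, which is costly. The parameter $g$ limits how much of this exploration can be financed by negative regret.

Call a regret budget $r$ *admissible* if $r=m/32$ under full feedback, or $0<r\le m/32$ under partial feedback. The environments in this section are i.i.d. and consist of tasks $G_w$. Proofs are in Appendix A.

### 3.1 Known Similarity Setting

**Theorem 3.1.** *Let $r$ be admissible and $\iota\ge0$. If an algorithm has $R\le r$ on all environments with $\iota_\infty\le\iota$, then on one of them*
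$$V\ge\frac m{512}\max\Big\{\min\{1,\iota,r^{-1/2}\},\ \min\{1,(rT)^{-1/2}\}\Big\}.$$
*Consequently, every algorithm has worst-case cost $\Omega(\min\{m\iota,m^\beta\}+m\varepsilon_{\rm est})$ on this class.*

The second term in the maximum is the trade-off of Bacchiocchi et al. for one task of length $mT$. We include its short proof because it is the baseline for what follows.

### 3.2 Unknown Similarity Setting

**Theorem 3.2.** *Let $r$ be admissible, $g=16r/m$, and $0<\gamma\le\frac1{16}\min\{1,(mrT)^{-1/4}\}$. Let $w=0$ in every task of $\mathcal E_0$, and let $w$ be uniform on $\{-\gamma,\gamma\}$ in $\mathcal E_1$. Any algorithm with $R\le r$ on both environments has $V\ge m\gamma/4$ on $\mathcal E_0$.*

For example, suppose a full-feedback algorithm has violation below $\sqrt m\,T^{-1/4}/64$ whenever the tasks are identical. Then it has regret above $m/32$ on some environment with $\iota_\infty\le\varepsilon_{\rm test}/16$.

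**Corollary 3.1.** *Let $\Lambda\ge1$. In either feedback model, if an algorithm satisfies $\mathcal C\le\Lambda m\iota_\infty+E$ on every environment, then*
$$E\ge \frac{m\varepsilon_{\rm test}}{256\Lambda}.$$

Since $\iota_p\le\iota_\infty$, the corollary applies to guarantees stated with any moment. For moments below two, the dependence on similarity also deteriorates.

**Theorem 3.3.** *Let $1\le p<2$ and $0<\iota\le1/(4\sqrt m)$. There are environments $\mathcal E_0$, with $\iota_p\le\iota$, and $\mathcal E_1$, with $\iota_\infty\le1/(4\sqrt m)$, such that the following holds in either feedback model. Any algorithm with $R\le m/32$ on $\mathcal E_1$ has, on $\mathcal E_0$,*
$$V\ge\frac{\sqrt m\,(\sqrt m\,\iota)^{p/2}}{256\,(\lceil\log_2T\rceil+2)}.$$

Take $p=1$, $\iota=1/m$ and $T=m^3$, with $m$ large. The bound is then $\Omega(m^{1/4}/\log m)$. In contrast, a sender who is told $\iota$ pays $\widetilde O(1)$ on the same environment (Remark A.1).

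## 4 The Matching Algorithms for Markov Persuasion Processes

We now return to general MPPs, in which every parameter may vary across tasks. Proofs are in Appendix B.

### 4.1 Estimators and Confidence Boxes

Attach each parameter $\theta_j$ to a *cell*. The cell of $\mu(\omega\mid x)$ is $x$. The cell of a reward at $(x,\omega,a)$ is $(x,\omega)$. The cell of $P(x'\mid x,\omega,a)$ is $(x,\omega,a)$. Let $q_j^M(\phi)$ be the probability of visiting the cell of $\theta_j$, and define the *feature vector*
$$F^M(\phi)=\big(q^M_j(\phi),\ q_j^M(\phi)\,\theta_j\big)_{j\in[d]}\in[0,1]^{2d}.$$
Call $q_j\theta_j$ a *reward feature* when $\theta_j$ is a reward. Every other feature is the probability of a trajectory event.

A *probe* of $\phi$ is one episode that outputs an unbiased estimate of $F^M(\phi)$ with entries in $[0,d]$. Under full feedback, we play $\phi$ and output the observed indicators and rewards. Under partial feedback, we toss a fair coin between two options.

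- Play $\phi$, and output twice the indicators of the trajectory events.
- Draw a layer $k$ and an action $a$ uniformly. Play $\phi$, except that $a$ is recommended in layer $k$. Output $2L|A|$ times the observed rewards in the two reward features of $(x_k,\omega_k,a)$.

All remaining entries are zero. Note that $2L|A|\le d$.

Let $\mathcal B=\prod_jI_j$ be a product of closed intervals that contains a task. Bars and underlines denote upper and lower endpoints. The *optimistic program* chooses a policy $\phi$ and dynamics $(\tilde\mu,\tilde P)$ allowed by $\mathcal B$. With $q$ the resulting visitation probabilities, it maximizes $\sum q(x,\omega,a)\,\overline u^s(x,\omega,a)$ subject to
$$\sum_\omega q(x,\omega,a)\big(\overline u^r(x,\omega,a)-\underline u^r(x,\omega,a')\big)\ge0\qquad\text{for all }x,a,a'.$$
This is a linear program in $q(x,\omega,a,x')$, because bounds on conditional probabilities are linear in $q$. Let $U$ be its value, and put
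$$\tilde M=(\tilde\mu,\tilde P,\overline u^s,\overline u^r),\qquad W=\sum_jq_j^{\tilde M}(\phi)\,|I_j|.$$

For a sufficiently large absolute constant $C$, set
$$\lambda=C\ln(2dn),\qquad K=\lceil4d\log_2(2n)\rceil,\qquad Q=8Kd^2\lambda,\qquad h=\sqrt{Q/m}.$$

### 4.2 Known Similarity Setting

Algorithm 1 runs across task boundaries until it raises an alarm or the episodes run out. It posts *claims* $(\phi,z,\tau)$, each asserting that the features of $\phi$ are usually within about $\tau$ of $z$. We call $\tau$ the *tolerance* of the claim.

**Algorithm 1: $\mathrm{Run}(\varepsilon)$**

Set $B=Q^5\varepsilon n$ and $\mathcal B_1=[0,1]^d$. For phases $l=1,2,\dots$:

1. *Plan.* Solve the optimistic program for $\mathcal B_l$, obtaining $\phi_l,\tilde M_l,U_l,W_l$. Put $\tau_l=\max\{\varepsilon,W_l/(72d^2)\}$ and $n_l=\lceil B/\tau_l\rceil$. Post the *prediction* $(\phi_l,F^{\tilde M_l}(\phi_l),72d^2\tau_l)$.
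2. *Estimate.* Let $\eta_l=1$ under full feedback and $\eta_l=\tau_l$ under partial feedback. In each of $n_l$ episodes, probe $\phi_l$ with probability $\eta_l$, and otherwise play it. Let $z_l$ be the sum of the outputs divided by $\eta_ln_l$, clipped to $[0,1]^{2d}$. Post the *estimate* $(\phi_l,z_l,\tau_l)$.
3. *Replay.* For each $l'\le l$, play $\phi_{l'}$ for $n_{l'}$ episodes.
4. *Shrink.* Write $z_l=(\hat q_j,\hat y_j)_j$. Form $\mathcal B_{l+1}$ by intersecting each $I_j$ with $\{\theta:|\hat y_j-\hat q_j\theta|\le8\tau_l\}$. Raise an alarm unless $\mathcal B_{l+1}$ contains a task and some interval of length at least $\varepsilon$ has been at least halved.

The boxes need not contain every task, and a task outside a box may have a much larger optimum. The replay step pays for such tasks in advance. Before lowering its optimistic value, the sender spends one episode at the old value or higher for each episode that may fall outside the new box.

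**Theorem 4.1.** *Suppose the sender is given $\iota\in[0,1]$, and the task sequence is deterministic with $\iota_1\le\iota$. Then $\mathrm{Run}(\max\{\iota,\varepsilon_{\rm est}\})$, with arbitrary play after an alarm, has cost $\widetilde O(m\iota+m\varepsilon_{\rm est})$.*

With $T=1$ and $\iota=0$, this gives a *single-task algorithm* of cost $\widetilde O(m^\beta)$. Applying it separately to each task when $m\iota>m^\beta$ yields $\widetilde O(\min\{m\iota,m^\beta\}+m\varepsilon_{\rm est})$, which matches Theorem 3.1.

### 4.3 Unknown Similarity Setting

When $\iota$ is unknown, the sender audits the posted claims. Call the episodes prescribed by Algorithm 1 *regular*. A *segment* of the run begins whenever a task begins or a claim is posted. Steps that use no episodes are executed at once.

**Algorithm 2: Audit**

At the start of each segment, suspend the regular episodes and perform the following checks. Any check left unfinished at the end of a task is dropped.

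1. *Outlier checks.* The *scales* of a claim $(\phi,z,\tau)$ are the numbers $s=2^k\max\{\tau,h\}\le1$, for integers $k\ge0$. Draw each pair of a posted claim and one of its scales independently, with probability $\min\{1,s/(\varepsilon T)\}$. Process the drawn pairs in decreasing order of $s$. For each, average $\lceil d^2\lambda/s^2\rceil$ probes of $\phi$, and raise an alarm if the average is farther than $3s$ from $z$.

2. *Variance check.* This step is performed only if the segment opens a task. Select at most one posted claim with $\tau<h$, giving each such claim probability
$$\rho_\tau=\frac1{Km^2T\varepsilon^2\tau^2}.$$
For the selected claim, form two averages of $\lceil m/8\rceil$ fresh probes each. Subtract $z$ and clip each entry to $[-5h,5h]$, obtaining $Y_t$ and $Y_t'$. For $j\in[2d]$, let
$$Z_j(y)=\frac1{\rho_\tau}\sum_t(Y_{t,j}-y)(Y'_{t,j}-y),$$
summing over all tasks in which this claim has been selected. Put $\Theta_\tau=Q^4T\varepsilon\tau$. Raise an alarm if $\min_{|y|\le\tau}Z_j(y)>2\Theta_\tau$ for some $j$.

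Outlier checks catch deviations that are visible within one task. The variance check accumulates evidence about smaller ones. Minimizing over $y$ keeps the estimation error of $z$ from being mistaken for variation between tasks.

**Algorithm 3: Audited Meta-Persuasion**

1. Start $\mathrm{Run}(\varepsilon)$ with audits, at $\varepsilon=\max\{\varepsilon_{\rm est},\varepsilon_{\rm test}\}$.
2. After each alarm, discard all data and claims, double $\varepsilon$, and start a new audited run.
3. Once $\varepsilon>m^{\beta-1}$, use the single-task algorithm instead, on the rest of the current task and separately on each later task.

**Theorem 4.2.** *Let $m\ge2$. In either feedback model, on every environment and for all $p\in[1,2]$ simultaneously, Algorithm 3 satisfies*
$$\mathcal C=\widetilde O\Big(\min\big\{m^\beta,\ m\iota_p+\sqrt m\,(\sqrt m\,\iota_p)^{p/2}\big\}+m\varepsilon_{\rm est}+m\varepsilon_{\rm test}\Big).$$
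*In particular, $\mathcal C=\widetilde O(\min\{m\iota_2,m^\beta\}+m\varepsilon_{\rm est}+m\varepsilon_{\rm test})$.*

Each term has a matching lower bound in Section 3. Under partial feedback, $\varepsilon_{\rm test}\le\varepsilon_{\rm est}$ exactly when $T\le\sqrt m$. Adaptation to the variance is thus free up to $\sqrt m$ tasks, and its price appears only afterwards.

## 5 Conclusion

A sender can exploit task similarity without knowing it, but must then test for it. Testing slows the decay of the cost from $T^{-1/2}$ to $T^{-1/4}$ under full feedback, and from $T^{-1/3}$ to $T^{-1/5}$ under partial feedback. It also makes the variance the lowest moment for which linear dependence on similarity survives with polynomially many tasks.

Two questions remain. We have not optimized the dependence on the size of the process, which is larger than in the bounds of Turna et al. Also, Theorems 3.1 and 3.2 cover every partial-feedback regret budget up to $m/32$, whereas our algorithms address only the larger of regret and violation. We do not know whether the rest of that trade-off is attainable.

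## References

- F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti (2024). Markov persuasion processes: Learning to persuade from scratch. arXiv:2402.03077.
- M. Bernasconi, M. Castiglioni, A. Marchesi, N. Gatti, F. Trovò (2022). Sequential information design: Learning to persuade in the dark. arXiv:2209.03927.
- T. T. Cai, M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- C. L. Canonne, A. Jain, G. Kamath, J. Li (2022). The price of tolerance in distribution testing. arXiv:2106.13414.
- A. Chakraborty, S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- D. A. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- S. Hanneke, S. Kpotufe (2022). A no-free-lunch theorem for multitask learning. arXiv:2006.15785.
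- Yu. I. Ingster, I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- K. Jamieson, D. Haas, B. Recht (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
- E. Kamenica, M. Gentzkow (2011). Bayesian persuasion. *Amer. Econ. Rev.* 101.
- L. Kania, T. Manole, L. Wasserman, S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.
- L. A. Levin (1987). One-way functions and pseudorandom generators. *Combinatorica* 7.
- K.-C. Li (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, A. Krause (2023). Multitask learning with no regret: From improved confidence bounds to active learning. arXiv:2308.01744.
- F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, N. Gatti (2024). Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372.
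- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
- A. P. Turna, A. E. Yorulmaz, T. Başar (2026). Meta-learning for repeated Bayesian persuasion. arXiv:2603.20408.
- C.-Y. Wei, H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. I. Jordan, H. Xu (2022). Sequential information design: Markov persuasion process and its efficient reinforcement learning. *EC*.

## Appendix A: Lower Bounds

Throughout, $r$ is admissible and $g=16r/m$. Encode the receiver's reward for $o$ as the *sign* $1-2\cdot\text{reward}$, whose mean is $2w$. Let $N_f$ and $N_o$ be the total numbers of recommendations of $f$ and $o$, divided by $T$.

We use the chain rule for relative entropy and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $|b|\le1/2$, the relative entropy of a fair sign with respect to a sign of mean $b$ is
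$$-\tfrac12\ln(1-b^2)\le b^2.\tag{1}$$

**Lemma A.1.** *In $G_0$, the violation of a policy is at least $\gamma\Pr(f)$. If an algorithm has $R\le r$ on an environment with $\Pr(w\ge\gamma)=\pi$, then $\mathbb EN_f\ge(\pi-\frac1{16})m$, and the algorithm observes at most $34rT$ signs in expectation.*

*Proof.* Switching from $f$ to $o$ gains the receiver $\gamma-w$ in either outcome. This proves the first statement, and shows that persuasive policies never use $f$ when $w<\gamma$.

Recommending $b_\omega$ is always persuasive. When $w\ge\gamma$, always recommending $f$ is persuasive too, since $\frac12-\gamma\ge\max\{\frac38,\frac12-w\}$. Hence $\mathrm{OPT}(G_w)=\frac12+g\mathbf 1\{w\ge\gamma\}$, and
$$R=g(\pi m-\mathbb EN_f)+\tfrac12\mathbb EN_o.$$
So $R\le r$ gives $\mathbb EN_f\ge\pi m-m/16$ and $\mathbb EN_o\le2r+2gm=34r$. Under partial feedback, $TN_o$ signs are observed. Under full feedback, the number is $mT=32rT$. ∎

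### A.1 Proofs for Known Similarity

**Proof of Theorem 3.1.** First take $\gamma=\frac1{64}\min\{1,(rT)^{-1/2}\}$, and compare the constant environments $w=0$ and $w=\gamma$. By (1) and Lemma A.1, the laws of the history have relative entropy at most $4\gamma^2\cdot34rT$. Their total variation distance is therefore at most $1/4$. We have $\mathbb EN_f\ge15m/16$ when $w=\gamma$, and $0\le N_f\le m$. So $\mathbb EN_f\ge m/2$ when $w=0$, and there $V\ge m\gamma/2$.

Next, for $\iota>0$, take $\gamma=\frac1{64}\min\{1,\iota,r^{-1/2}\}$, and let $w$ be uniform on $\{0,\gamma\}$. Let $k_t$ be the expected number of signs observed in task $t$ given $w_t=0$. Lemma A.1 gives $\frac1T\sum_tk_t\le68r$.

Consider the history up to the end of task $t$. Its laws given $w_t=0$ and given $w_t=\gamma$ have relative entropy at most $4\gamma^2k_t$, because earlier tasks are independent of $w_t$. By Jensen's inequality, the average over $t$ of their total variation distances is at most $\sqrt{136\gamma^2r}\le1/4$.

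Let $f_0$ and $f_\gamma$ be the expected numbers of recommendations of $f$ in task $t$ under these two conditionings, averaged over $t$. Then $f_\gamma\le f_0+m/4$, while $(f_0+f_\gamma)/2\ge7m/16$. Thus $f_0\ge m/4$ and $V\ge\gamma f_0/2\ge m\gamma/8$.

For the last statement, we may assume that the worst-case cost is at most $m/32$. Under full feedback, apply the bound with $r=m/32$. Under partial feedback, that choice shows that the worst-case cost is positive. Take $r$ equal to it, use $V\le r$, and solve for $r$. ∎

### A.2 Proofs for Unknown Similarity

**Proof of Theorem 3.2.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history. Let $S_{t,i}$ be the sum of the signs observed in task $t$ before episode $i$.

Under $\mathbb P_1$, the posterior odds of $w_t=\gamma$ against $w_t=-\gamma$ are $\big(\frac{1+2\gamma}{1-2\gamma}\big)^{S_{t,i}}$. The next sign therefore has conditional mean
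$$b_{t,i}=2\gamma\tanh\big(S_{t,i}\operatorname{artanh}2\gamma\big).$$
Since $S_{t,i}$ is an integer and $\tanh$ is subadditive on $[0,\infty)$, we have $|b_{t,i}|\le4\gamma^2|S_{t,i}|$.

Under $\mathbb P_0$ the signs are fair, and the decision to observe a sign is independent of its value. Hence $\mathbb E_0S_{t,i}^2$ equals the expected number of signs observed in task $t$ before episode $i$. This holds however adaptively the sender samples. By Lemma A.1,
$$\sum_{t,i}\mathbb E_0S_{t,i}^2\le m\cdot34rT.$$
All other observations have the same conditional law under both measures. By (1),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le16\gamma^4\cdot34mrT\le\frac{544}{16^4}<\frac1{100}.$$
The total variation distance is thus at most $1/8$. Lemma A.1 gives $\mathbb E_1N_f\ge7m/16$. So $\mathbb E_0N_f\ge m/4$, and $V\ge m\gamma/4$ on $\mathcal E_0$. ∎

**Proof of Corollary 3.1.** Put $\gamma=\varepsilon_{\rm test}/(64\Lambda)$, and suppose that $E<m\gamma/4$. Take $r=m/32$ under full feedback and $r=m\varepsilon_{\rm test}/32$ under partial feedback. In both cases $(mrT)^{-1/4}\ge\varepsilon_{\rm test}$, so $\gamma$ is allowed in Theorem 3.2.

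Both environments of that theorem have $\iota_\infty\le\gamma$, so the regret on each is at most $2\Lambda m\gamma\le r$. Hence $V\ge m\gamma/4>E$ on $\mathcal E_0$. This is a contradiction, since $\iota_\infty=0$ there. ∎

**Proof of Theorem 3.3.** Full feedback can simulate partial feedback, so assume full feedback and take $r=m/32$. Put
$$k=\lceil\log_2T\rceil+2,\quad H=\frac1{4\sqrt m},\quad a=\frac Hk,\quad\zeta=\Big(\frac\iota H\Big)^p\le1,\quad\gamma=\frac{a\sqrt\zeta}{16}.$$

*Construction.* Let $\ell_0,\dots,\ell_k$ be the Lagrange weights for interpolating at $\gamma^2$ from the nodes $(ia)^2$. Thus $\gamma^{2j}=\sum_i\ell_i(ia)^{2j}$ for $0\le j\le k$. Since $\gamma\le a$, for $i\ge1$ we have
$$|\ell_i|\le\frac{\gamma^2}{i^2a^2}\prod_{\substack{1\le j\le k\\ j\ne i}}\frac{j^2}{|i^2-j^2|}=\frac{\gamma^2}{i^2a^2}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac{2\gamma^2}{i^2a^2}.$$
So $\sum_{i\ge1}|\ell_i|\le\zeta/64$, and $\ell_0>0$. Write $\ell_i^\pm$ for the positive and negative parts, and let $c=\sum_i\ell_i^+=1+\sum_i\ell_i^-\le65/64$.

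Let $w$ be symmetric, and let $|w|$ have law
$$\frac1c\sum_i\ell_i^+\delta_{ia}\quad\text{in }\mathcal E_0,\qquad\frac1c\Big(\delta_\gamma+\sum_i\ell_i^-\delta_{ia}\Big)\quad\text{in }\mathcal E_1,$$
where $\delta_x$ is the point mass at $x$. The moments of $w$ agree up to order $2k+1$. In $\mathcal E_0$ we have $\Pr(w\ne0)\le\zeta/64$, and so $\mathbb E|w|^p\le\iota^p/64$. In $\mathcal E_1$ we have $\Pr(w\ge\gamma)\ge1/(2c)\ge7/16$.

*Indistinguishability.* With respect to the uniform law, the signs $\xi_1,\dots,\xi_m$ of one task have density
$$\mathbb E\prod_i(1+2w\xi_i)=\sum_{J\subseteq[m]}\mathbb E\big[(2w)^{|J|}\big]\prod_{i\in J}\xi_i.$$
The products are orthonormal. Odd moments of $w$ vanish, and an even moment of order $j$ lies in $[0,H^j]$. The squared $L^2$ distance between the two densities is therefore at most
$$\sum_{j\ge2k+2}\binom mj(2H)^{2j}\le\sum_{j\ge2k+2}4^{-j}\le4^{-2k}.$$
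Over $T$ independent tasks, the total variation distance is at most $T4^{-k}\le1/16$.

*Conclusion.* Lemma A.1 gives $\mathbb E_1N_f\ge3m/8$, and hence $\mathbb E_0N_f\ge5m/16$. Tasks with $w\ne0$ contribute at most $m/64$ to the latter. So, on $\mathcal E_0$,
$$V\ge\frac{m\gamma}4=\frac{\sqrt{m\zeta}}{256k}.$$
Finally, $\zeta\ge(\sqrt m\,\iota)^p$. ∎

**Remark A.1.** Let $p=1$, $\iota=1/m$, $T=m^3$ and $m\ge16$. In $\mathcal E_0$ we have $\mathbb E|w|\le\iota/64$ and $\mathbb Ew^2\le H\iota/64$. By Chebyshev's inequality, $\frac1T\sum_t|w_t|>\iota$ has probability at most $H/(T\iota)\le m^{-2}$. The algorithm of Theorem 4.1, given $\iota$, therefore has cost $\widetilde O(1)$ on $\mathcal E_0$.

## Appendix B: Upper Bounds

### B.1 Features and Confidence Boxes

**Lemma B.1.** *Let $M,M'$ be tasks with parameters $\theta,\theta'$, and let $D=\|F^M(\phi)-F^{M'}(\phi)\|$. Then*
$$D\le\sum_jq_j^{M'}(\phi)\,|\theta_j-\theta_j'|\le d\,\|M-M'\|.$$
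*Moreover, $|u^M(\phi)-u^{M'}(\phi)|\le dD$ and $|v^M(\phi)-v^{M'}(\phi)|\le dD$.*

*Proof.* Couple the two trajectories maximally at each step, for as long as they agree. The probability that they first disagree at a given cell is at most the probability of visiting it under $M'$, times the total variation distance of the two conditional laws there. Summing over cells bounds the change in any event probability by the prior and transition terms of the displayed sum. A reward feature $q_j\theta_j$ changes by at most this amount plus $q_j^{M'}(\phi)|\theta_j-\theta'_j|$.

For the second statement, substitute $q(x,\omega,a)=\phi(a\mid x,\omega)q(x,\omega)$ in the definitions. This expresses value and violation through the reward features. If there are $N$ nonterminal pairs $(x,\omega)$, their Lipschitz constants are at most $N$ and $2N\le d$. ∎

**Lemma B.2.** *Let $\phi,\tilde M,U,W$ come from the optimistic program for $\mathcal B$. For a task $M$, put $D=\|F^M(\phi)-F^{\tilde M}(\phi)\|$.*

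*(a) If $M\in\mathcal B$, then $\mathrm{OPT}(M)\le U$, $D\le W$, and $\max_jq_j^M(\phi)|I_j|\ge W/(2d^2)$.*

*(b) For every $M$, we have $U-u^M(\phi)\le dD$ and $v^M(\phi)\le W+dD$.*

*(c) Shrinking the box does not increase $U$.*

*Proof.* (a) The dynamics of $M$ and its optimal persuasive policy are feasible, with objective at least $\mathrm{OPT}(M)$. Lemma B.1 with $M'=\tilde M$ gives $D\le W$. With the roles exchanged, it gives $q_j^{\tilde M}\le q_j^M+\sum_iq_i^M|I_i|$. Hence $W\le(1+d)\sum_iq_i^M|I_i|$, which proves the last claim.

(b) We have $u^{\tilde M}(\phi)=U$. The constraints of the program give
$$v^{\tilde M}(\phi)\le\sum_{x,a}\sum_{a'}\sum_\omega q(x,\omega,a)\,(\overline u^r-\underline u^r)(x,\omega,a')\le W.$$
Now apply Lemma B.1.

(c) The feasible set shrinks, and the objective does not increase. ∎

### B.2 Regret and Violation of a Run

We condition on the tasks, their reward distributions, and the history before the run. Fix a reference task $\bar M$, and put $\delta_t=\|M^t-\bar M\|$. This subsection applies with or without audits.

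Assume $\varepsilon_{\rm est}\le\varepsilon\le1$. Then $\varepsilon^2n\ge1$, and $\varepsilon^3n\ge1$ under partial feedback. Since $W_l\le d$, we also have $\varepsilon\le\tau_l\le1$.

An interval can be halved from length at least $\varepsilon$ at most $\log_2(2n)$ times. A run therefore has at most $d\log_2(2n)+1\le K/2$ phases, and at most $K$ claims.

For a claim $(\phi,z,\tau)$, let $D_t=\|F^{M^t}(\phi)-z\|$. Write $t(e)$ for the task containing episode $e$. The *excess* of the claim is
$$\sum_eD_{t(e)}\,\mathbf 1\{D_{t(e)}>4\tau\},$$
summed over all episodes of the run after the claim is posted. A run is *sound* if every claim has excess at most $B$. A claim is *accurate* if $\|F^{\bar M}(\phi)-z\|\le\tau$.

Under partial feedback, let $\Gamma$ be the number of probes in the run. Under full feedback, let $\Gamma$ be the sum, over audit episodes, of the tolerance of the claim being checked.

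**Lemma B.3.** *The total regret and total violation of a sound run are at most $\widetilde O(B+\Gamma)$.*

*Proof.* Let $l(e)$ be the phase of episode $e$, let $\bar l$ be the last phase, and put $O_e=\mathrm{OPT}(M^{t(e)})$. We claim that, for $l<\bar l$,
$$\#\{e:O_e>U_{l+1}\}\le\#\{e:l(e)\le l\}.\tag{2}$$

If $O_e>U_{l+1}$, then $M^{t(e)}\notin\mathcal B_{l+1}$ by Lemma B.2(a). A task whose features are within $4\tau_{l'}$ of $z_{l'}$ satisfies the constraints added in phase $l'$. So $D_{t(e)}>4\tau_{l'}$ for the estimate of some phase $l'\le l$.

By soundness, at most $\sum_{l'\le l}B/(4\tau_{l'})$ such episodes occur after estimate $l$ is posted. The replay step of phase $l$ is longer than this, and it was completed. Adding the episodes that precede the posting proves (2).

Since $O_e\le U_1$ and $U_l$ is nonincreasing, (2) gives
$$\sum_eO_e\le\sum_e\Big(U_{\bar l}+\sum_{l<\bar l}(U_l-U_{l+1})\mathbf 1\{O_e>U_{l+1}\}\Big)\le\sum_eU_{l(e)}.$$
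Episode $e$ plays or probes a policy $\phi_{k(e)}$ with $k(e)\le l(e)$. Hence $\sum_eO_e\le\sum_eU_{k(e)}$. It remains to bound the violation of each episode and its shortfall in value from $U_{k(e)}$.

For a partial-feedback probe, both quantities are at most $L$. Every other episode plays $\phi_{k(e)}$ itself. Apply Lemma B.2(b) to the prediction of phase $k(e)$, which has already been posted. Both quantities are then at most $\widetilde O(\tau_{k(e)})$, plus $d$ times the episode's contribution to the excess of that prediction.

The excesses sum to at most $KB$. The regular episodes form at most $K^2$ blocks, and each block contributes at most $n_l\tau_l\le2B$ to $\sum_e\tau_{k(e)}$. Full-feedback audit episodes contribute at most $\Gamma$. ∎

We use the inequality of Freedman (1975) in the following form. Suppose a martingale starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $\sigma^2$. Then, with probability at least $1-2e^{-\lambda}$, it never exceeds $2\sigma\sqrt\lambda+2b\lambda$ in absolute value. Every union bound below involves $\mathrm{poly}(d,n)$ events, so it fails with probability at most $1/n$ when $C$ is large.

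**Lemma B.4.** *Suppose $\frac1T\sum_t\delta_t\le\varepsilon$. With probability at least $1-1/n$, every posted claim is accurate and the shrink step raises no alarm.*

*Proof.* Consider the estimation step of phase $l$. Each episode's output divided by $\eta_l$, taken as zero if there is no probe, has conditional mean $F^{M^{t(e)}}(\phi_l)$. Its entries are at most $d/\eta_l$ and have conditional variance at most $d^2/\eta_l$.

In both feedback models $\eta_ln_l\tau_l^2\ge Q^5$. By Freedman's inequality, the sampling error of the average is at most
$$2d\sqrt{\frac\lambda{\eta_ln_l}}+\frac{2d\lambda}{\eta_ln_l}\le\frac{\tau_l}2.$$
By Lemma B.1, the average of the conditional means differs from $F^{\bar M}(\phi_l)$ by at most
$$\frac{dm}{n_l}\sum_t\delta_t\le\frac{d\tau_l}{Q^5}\le\frac{\tau_l}2.$$
Clipping does not increase the error. By a union bound, all estimates are accurate. Then $\bar M$ lies in every box, and all predictions are accurate by Lemma B.2(a).

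Suppose the shrink step of phase $l$ is reached. Then $\tau_l>\varepsilon$, since otherwise $n_l>n$. So $W_l=72d^2\tau_l$, and Lemma B.2(a) gives an index $j$ with $q_j^{\bar M}(\phi_l)|I_j|\ge36\tau_l$. Thus $|I_j|\ge\varepsilon$ and $\hat q_j|I_j|\ge35\tau_l$. The new interval has length at most $16\tau_l/\hat q_j\le|I_j|/2$, so no alarm is raised. ∎

**Proof of Theorem 4.1.** Choose $\bar M$ attaining $\iota_1$. On the event of Lemma B.4, the run lasts for all $n$ episodes, and every claim satisfies $D_t\le\tau+d\delta_t$. So $D_t>4\tau$ implies $D_t\le2d\delta_t$. Each excess is therefore at most $2d\varepsilon n\le B$, and the run is sound.

Without audits, $\Gamma=0$ under full feedback. Under partial feedback, each phase makes at most $\tau_ln_l\le2B$ probes in conditional expectation, so $\mathbb E\Gamma\le KB$. The failure event adds at most $L$ to the expected totals. By Lemma B.3, these totals are $\widetilde O(\varepsilon n)$. Divide by $T$. ∎

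### B.3 Analysis of the Audits

Assume now also that $m\ge2$ and $\varepsilon\ge\varepsilon_{\rm test}$. Then $\rho_\tau\le1/K$, so the selection in the variance check is well defined.

In one segment, the outlier checks of scale at least $s$ use at most
$$K\cdot\frac43\cdot\frac{2d^2\lambda}{s^2}=\frac Q{3s^2}\tag{3}$$
episodes. Scales lie in $[h,1]$, so outlier checks occur only if $m\ge Q$, and they use at most $m/3$ episodes in a segment. The variance check uses $2\lceil m/8\rceil\le\min\{m,m/4+2\}$ episodes. Hence no check is dropped in a segment that opens a task. There are at most $K$ other segments.

By Hoeffding's inequality, an entry of an average of at least $d^2\lambda/s^2$ probes errs by more than $s$ with probability at most $2e^{-2\lambda}$. This applies to the variance check with $s=h$.

For a claim with $\tau<h$, let $a_{t,j}$ be the mean that $Y_{t,j}$ has if the claim is selected in task $t$. Put $c_{t,j}=F_j^{M^t}(\phi)-z_j$. If $|c_{t,j}|\le4h$, clipping acts only when the sampling error exceeds $h$. Therefore
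$$|c_{t,j}|\le4h\quad\Longrightarrow\quad|a_{t,j}-c_{t,j}|\le2de^{-2\lambda}\le\varepsilon.\tag{4}$$
Define $S_j(y)=\sum_t(a_{t,j}-y)^2$. The sum is over the tasks so far in which the selection step took place with this claim posted.

**Lemma B.5.** *With probability at least $1-1/n$, the following hold for all claims.*

*(i) Every completed outlier check of scale $s$ has sampling error at most $s$.*

*(ii) For each scale $s<\varepsilon T$, list the segments from the posting of the claim onward in which $4s<D_t\le8s$. The check of scale $s$ is never left undrawn in $\lceil\lambda\varepsilon T/s\rceil$ consecutive members of this list.*

*(iii) If $\tau<h$, then after every variance step, $|Z_j(y)-S_j(y)|\le\Theta_\tau$ for all $j$ and all $|y|\le\tau$.*

*Proof.* Part (i) is Hoeffding's inequality. In (ii), a streak starting at a given position has probability at most $(1-s/(\varepsilon T))^{\lambda\varepsilon T/s}\le e^{-\lambda}$.

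For (iii), fix $j$ and $|y|\le\tau$. The two averages are independent, so $Z_j(y)-S_j(y)$ is a martingale. Its increments are bounded by $72h^2/\rho_\tau$, and its total conditional variance is at most $T(36h^2)^2/\rho_\tau$. Since $m\varepsilon\tau\le mh^2=Q$,
$$h^2\sqrt{T/\rho_\tau}=Q\sqrt K\,T\varepsilon\tau,\qquad h^2/\rho_\tau\le KQ^2\,T\varepsilon\tau.$$
Freedman's inequality bounds the martingale by $216K\lambda Q^2T\varepsilon\tau\le\Theta_\tau/2$. Apply this at $y=-\tau,0,\tau$. A quadratic bounded at these three points is bounded by twice as much on $[-\tau,\tau]$.

A union bound completes the proof. ∎

**Lemma B.6.** *On the event of Lemma B.5, the run is sound. For every task sequence, the expected total regret and violation of an audited run are at most $\widetilde O(\varepsilon n)$.*

*Proof.* Fix a claim. We split its excess into two ranges.

*Deviations with $D_t>4\max\{\tau,h\}$.* Each lies in $(4s,8s]$ for a scale $s$ of the claim. Fix $s$, and consider the segments with $D_t$ in this range.

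If the check is drawn in such a segment and completed, it raises an alarm by (i). So the segment ends, by an alarm or with its task, within the number of episodes in (3). There are at most $K+1$ such segments. They contribute at most
$$(K+1)\cdot\frac Q{3s^2}\cdot8s\le \frac{Q^2}\varepsilon\le Q^2\varepsilon n.$$

The check can be left undrawn only if $s<\varepsilon T$. By (ii), this happens in at most $(K+2)\lambda\varepsilon T/s$ of the segments. Each contributes at most $8sm$, for a total of at most $Q^2\varepsilon n$. There are at most $Q$ scales, so this range contributes at most $2Q^3\varepsilon n$.

*Deviations with $4\tau<D_t\le4h$.* The task in which the claim is posted and the last task of the run contribute at most $8hm=8\sqrt{Qm}\le Q\varepsilon n$.

Consider the tasks strictly between these two. When the last task begins, no alarm has been raised. So for each $j$ there is $|y_j|\le\tau$ with $Z_j(y_j)\le2\Theta_\tau$, and (iii) gives $S_j(y_j)\le3\Theta_\tau$.

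For a task in the present range, choose $j$ with $|c_{t,j}|=D_t$. By (4),
$$|a_{t,j}-y_j|\ge D_t-2\tau\ge D_t/2,$$
so $(a_{t,j}-y_j)^2\ge\tau D_t$. These tasks therefore contribute at most
$$\frac m\tau\sum_{j=1}^{2d}S_j(y_j)\le6dQ^4\varepsilon n.$$
The total excess is at most $(2Q^3+Q+6dQ^4)\varepsilon n\le B$, which proves soundness.

*Cost of the audits.* There are at most $T+K$ segments. Conditionally on its posting, the expected number of audit probes spent on a claim of tolerance $\tau\ge\varepsilon$ is at most
$$(T+K)\sum_s\frac s{\varepsilon T}\cdot\frac{2d^2\lambda}{s^2}+T\rho_\tau m\ \lesssim\ \frac1{\varepsilon\tau}+\frac1{m\varepsilon^2\tau^2}.$$
Under full feedback each of these probes adds $\tau$ to $\Gamma$. Under partial feedback each adds one, and the estimation probes add at most $KB$ in expectation. Thus
$$\mathbb E\Gamma\lesssim\begin{cases}\varepsilon^{-1}+m^{-1}\varepsilon^{-3}&\text{under full feedback,}\\ \varepsilon^{-2}+m^{-1}\varepsilon^{-4}+B&\text{under partial feedback.}\end{cases}$$
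In each case, the first term is at most $\varepsilon n$ because $\varepsilon\ge\varepsilon_{\rm est}$. The second is at most $\varepsilon n$ because $\varepsilon\ge\varepsilon_{\rm test}$. Lemma B.3 now gives the result, since the failure event adds at most $L$. ∎

Define
$$\Delta=\frac1T\sum_t\delta_t+\Big(\frac1T\sum_t\min\{\delta_t^2,1/m\}\Big)^{1/2}.$$

**Lemma B.7.** *An audited run raises an alarm with probability at most $\widetilde O(\Delta/\varepsilon)+2/n$.*

*Proof.* We may assume $\Delta\le\varepsilon$. Work on the events of Lemmas B.4 and B.5. All claims are then accurate, and the shrink step raises no alarm.

For a variance check, fix $j$ and take $y=F^{\bar M}_j(\phi)-z_j$, so that $|y|\le\tau<h$. If $d\delta_t\le h$, then Lemma B.1 and (4) give $|a_{t,j}-y|\le d\delta_t+\varepsilon$. In all cases $|a_{t,j}-y|\le6h$. Hence
$$(a_{t,j}-y)^2\le36Q\min\{\delta_t^2,1/m\}+2\varepsilon^2.$$
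It follows that $S_j(y)\le38QT\varepsilon^2\le\Theta_\tau$. By (iii), $Z_j(y)\le2\Theta_\tau$, so the check raises no alarm.

In an outlier check of scale $s\ge\tau$, the average is within $2s+d\delta_t$ of $z$. An alarm therefore requires drawing a check with $s<d\delta_t$. Each task has at most $K+1$ segments in the run. For each claim, the scales below $d\delta_t$ sum to at most $2d\delta_t$. The unconditional expected number of such draws is thus at most
$$K(K+1)\sum_t\frac{2d\delta_t}{\varepsilon T}\lesssim\frac\Delta\varepsilon.$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 4.2.** Let $\varepsilon_0=\max\{\varepsilon_{\rm est},\varepsilon_{\rm test}\}$, and note that $\varepsilon_0\le m^{\beta-1}$. Condition on the task sequence. By Lemma B.6, the first run has expected total regret and violation at most $\widetilde O(\varepsilon_0n)$.

An alarm in $\mathrm{Run}(\varepsilon)$ is followed either by $\mathrm{Run}(2\varepsilon)$ or by the single-task stage. In the second case $Tm^\beta<2\varepsilon n$. Either way, the conditional expected totals of that next stage are at most $\widetilde O(\varepsilon n)$.

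Sum over the $O(\log n)$ values $\varepsilon=2^k\varepsilon_0\le m^{\beta-1}$. By Lemma B.7, the expected total regret and violation are each
$$\lesssim\varepsilon_0n+\sum_\varepsilon\varepsilon n\min\Big\{1,\frac\Delta\varepsilon+\frac1n\Big\}\lesssim n\big(\varepsilon_0+\min\{\Delta,m^{\beta-1}\}\big).$$

The algorithm does not use $\bar M$, so we may choose $\bar M$ to attain $\iota_p$. For $p\in[1,2]$ we have $\min\{\delta^2,1/m\}\le m^{-1}(\sqrt m\,\delta)^p$. Jensen's inequality then gives
$$m\,\mathbb E\Delta\le m\iota_p+\sqrt m\,(\sqrt m\,\iota_p)^{p/2}.$$
Averaging over the environment and dividing by $T$ proves the theorem. ∎
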